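# Auction-Based Scheduling of Arbitrarily Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auction-based scheduling fulfills two objectives with two independently designed policies, called *tenders*, which bid at runtime for the right to act. Robust tenders exist when two thresholds sum to less than 1. Each threshold is the probability of losing a random-turn game, so this condition is a union bound. Its direct extension to $n$ objectives tolerates an average losing probability of only $1/n$. We show that a constant can be tolerated. Consider any finite number of $\omega$-regular objectives on a finite graph, with *shares* $p_i$ that sum to at most 1. Suppose that the $i$-th objective can be won against an adversary, with probability more than $0.99$, by a player who gets each turn with probability $p_i$. Then a deterministic scheduler that sees only shares and bids lets every tender fulfill its objective surely, whatever the others do. The proof rests on a new auction, under which the composition of two tenders is again a tender. The total share cannot be raised above 1, and the tolerated losing probability cannot be raised above $1/e$. For $n$ equal shares $p\le 2/(3n+2)$, the optimal tolerance is exactly $(1-p)^{n-1}$.

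## 1 Introduction

A controller is rarely given just two requirements. A network switch serves thousands of flows, each with its own deadlines, and a warehouse robot takes tasks from many customers. It is desirable to design one policy per requirement, and to let a scheduler decide at runtime which policy acts.

Avni, Mallik, and Sadhukhan [1] proposed to make this decision by an auction. Each of two objectives is handled by a *tender*, which has a budget, proposes actions, and bids for the right to execute them. A tender is *robust* if it fulfills its objective regardless of the other tender's behavior. Each objective has a *threshold* budget, and a compatible pair of robust tenders exists iff the two thresholds sum to less than 1. The two designers therefore need to exchange only one number each.

The extension to more objectives was left open in [1]. Recent work approaches it through multi-player bidding games [2,3], where the one-number interface is lost. Whether a player wins depends on how the remaining money is divided among the others, and winning regions need not be convex. With discrete budgets, deciding the winner is PSPACE-hard even for reachability [2].

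There is also a quantitative obstacle. A threshold is the probability of losing the *random-turn game*, in which a coin decides who moves. The condition of [1] is thus a union bound. If thresholds must be added, then every objective has to become more reliable as the system grows.

We show that thresholds need not be added. We give the $i$-th tender a *share* $p_i$, which fixes the odds at which it bids. For an $\omega$-regular objective $\Phi_i$, the threshold $\mathit{Th}^{p_i}(\Phi_i)$ is the probability of losing when the tender gets each turn with probability $p_i$ and an adversary gets the other turns. Our main result (Thm. 3) is that robust tenders exist whenever

$$\sum_i p_i\le 1\qquad\text{and}\qquad \max_i \mathit{Th}^{p_i}(\Phi_i)<\frac1{100}.$$

The number of tenders does not appear in the second condition, and the shares may be arbitrarily unequal. The scheduler is deterministic, and it knows neither the graph nor the objectives. The condition is sufficient, but it is not necessary for a given instance.

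The key idea is to make tenders *closed under composition*. We combine tenders with shares $p_1$ and $p_2$ into one tender with share $P=p_1+p_2\le1$. The construction has a parameter $t\ge0$, and it yields (Thm. 2)

$$\mathit{Th}^{P}(\Phi_1\cap\Phi_2)^{\frac1{1+tP}}\ \le\ \mathit{Th}^{p_1}(\Phi_1)^{\frac1{1+tp_1}}+\mathit{Th}^{p_2}(\Phi_2)^{\frac1{1+tp_2}}. \tag{1}$$

For $t=0$ this is the union bound. For $t>0$, the composition can need *less* budget than either of its parts. We compose along a tree, choosing $t$ separately at each node. When all thresholds are below $1/100$, the threshold of the whole conjunction, at the total share, is then at most $4/3$ times the largest one (Thm. 4).

We complement these results in three ways.

- No scheduler allows a total share above 1, and none replaces $1/100$ by a constant above $1/e$ (Prop. 2).
- With equal initial budgets, the Richman-equal and poorman auctions of [3] tolerate no positive constant at all (Prop. 3).
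- For $n$ equal shares $p\le2/(3n+2)$, the optimal tolerance is exactly $(1-p)^{n-1}$ (Thm. 5).

As in [1], budgets and bids are real numbers. Unlike in [1], bidding policies may use memory, and bids are settled with the scheduler, so the sum of the budgets is not fixed.

## 2 Preliminaries

**Graphs.** A graph $\mathcal G=\langle V,v^0,E\rangle$ is finite and directed, has an initial vertex $v^0$, and has at least one successor for every vertex. It is *binary* if no vertex has more than two successors. Paths start at $v^0$. A *bottom strongly connected component* (BSCC) is a strongly connected set of vertices that no edge leaves.

**Objectives.** An objective is a set of infinite paths. A *parity* objective colors the vertices with integers and requires the largest color seen infinitely often to be even. An $\omega$-regular objective is given by a deterministic parity automaton. It becomes a parity objective on the product of the graph and the automaton. This product is binary if the graph is.

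**Random-turn games.** In the random-turn game with bias $p$, an independent coin is tossed in each round. With probability $p$ the player chooses the next vertex, and otherwise the adversary does. Strategies may depend on the history and may randomize. We write $\mathit{val}^p(\Phi)$ for the supremum of the probabilities with which the player can ensure $\Phi$ against every adversary.

**Probability.** We write $\xi_p$ for a random variable that is 1 with probability $p$ and 0 otherwise. For $X\ge0$, let $\|X\|_k=(\mathbb E X^k)^{1/k}$. We use Ville's inequality: a nonnegative supermartingale that starts at $B$ ever reaches $M$ or more with probability at most $B/M$.

## 3 The Scheduling Framework with Shares

A bid specifies the tender's next budget under both outcomes of the auction.

**Definition 1 (Bids).** A *bid* for share $p\in(0,1]$ and budget $B\ge0$ is a pair $(w,\ell)$ with
$$0\le w\le \ell\qquad\text{and}\qquad pw+(1-p)\ell\le B.$$
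The budget becomes $w$ if the bidder wins and $\ell$ if it loses.

For $p=1/2$, the pair $(B-x,B+x)$ corresponds to a Richman bid of $x$, as used in [1]. In general, a tender with share $p<1$ that offers to pay $x$ for the turn may ask for a compensation of $px/(1-p)$ if it is refused.

A *history* of a tender is a finite path together with a record of the rounds that the tender won.

**Definition 2 (Tenders).** A *tender* $\tau=\langle p,B,\alpha,\beta\rangle$ consists of a share, an initial budget, an action policy, and a bidding policy. After each history, $\alpha$ proposes a successor of the current vertex, and $\beta$ gives a bid for the current budget.

A *play* of $\tau$ is an infinite history in which the move is the one proposed by $\alpha$ in every round that $\tau$ wins. Its other moves are arbitrary. The play is *legal* if the budget is always less than 1.

Legality mirrors two-player bidding with total budget 1, where an opponent can refuse a bid only if it can afford to.

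**Definition 3 (Thresholds).** A tender *guarantees* $\Phi$ if the path of each of its legal plays is in $\Phi$. The *threshold* $\mathit{Th}^p(\Phi)$ is the infimum of the initial budgets of tenders with share $p$ that guarantee $\Phi$.

A tender with initial budget 1 has no legal play, so thresholds are at most 1. Raising the initial budget while keeping the same bids preserves every guarantee.

**Definition 4 (Schedulers and compatibility).** A *scheduler* maps the $n$ bids of a round to one winner, whose proposed move is executed. It is *solvent* for shares $p_1,\dots,p_n$ and initial budgets $B_1,\dots,B_n$ if all budgets stay below 1 under every sequence of bids. Tenders are *compatible* if a solvent scheduler exists for their shares and initial budgets.

**Problem 1 (Strong decentralized synthesis).** Given a graph and objectives $\Phi_1,\dots,\Phi_n$, find compatible tenders $\tau_1,\dots,\tau_n$ such that each $\tau_i$ guarantees $\Phi_i$.

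Under a solvent scheduler, each tender experiences a legal play. This gives robustness.

**Proposition 1 (Soundness).** If $\tau_i$ guarantees $\Phi_i$, then the path generated under a solvent scheduler is in $\Phi_i$, however the other tenders bid and move.

## 4 An Aside on Thresholds and Random-Turn Games

For Richman bidding, the following characterization is due to Lazarus et al. [5] for reachability and to Avni, Henzinger, and Chonev [6] for parity. In particular, $\mathit{Th}^{1/2}$ is the threshold used in [1]. The same ideas apply to any share, and we include a proof for our definitions.

**Theorem 1 (Thresholds are losing probabilities).** For $0<p<1$ and an $\omega$-regular objective $\Phi$, we have $\mathit{Th}^p(\Phi)=1-\mathit{val}^p(\Phi)$. For rational $p$, comparing this number with a given rational is in NP $\cap$ coNP, and it is in PTIME for binary graphs.

*Proof.* We may assume that $\Phi$ is a parity objective. Call a BSCC *good* if its largest color is even, and *bad* otherwise. Let $T$ be the union of the good BSCCs. Put $f_j=0$ on $T$ for all $j$. For $v\notin T$, put $f_0(v)=1$ and
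$$f_{j+1}(v)=p\min_u f_j(u)+(1-p)\max_u f_j(u), \tag{2}$$
where $u$ ranges over the successors of $v$. Then $f_j(v)$ is the optimal probability of failing to reach $T$ within $j$ rounds. The sequence decreases to a function $f$, which is a fixed point of (2) outside $T$ and equals 1 on bad BSCCs. We prove three inequalities.

*First, $\mathit{Th}^p(\Phi)\le f(v^0)$.* Given $B>f(v^0)$, choose $N$ with $\varepsilon=B-f_N(v^0)>0$. At a vertex $v\notin T$ with $j\ge1$ rounds left, the tender proposes a successor that minimizes $f_{j-1}$, and bids
$$\big(\min_u f_{j-1}(u)+\varepsilon,\ \max_u f_{j-1}(u)+\varepsilon\big).$$
By (2), it can afford this bid and keeps a budget of at least $f_j(v)+\varepsilon$. A legal play therefore enters a good BSCC within $N$ rounds, with a positive budget.

Let $s$ be a vertex of largest color in this BSCC. The failure probabilities for the target $\{s\}$ tend to 0 on the BSCC, because $|V|$ consecutive turns suffice to reach $s$. So the same construction forces a visit to $s$ from any positive budget, and leaves a positive budget. After each visit, the tender bids for one round so as to keep its budget unchanged, and then starts again. Thus $s$ is visited infinitely often.

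*Second, $f(v^0)\le1-\mathit{val}^p(\Phi)$.* Call an edge *maximal* if it leads to a successor with the largest value of $f$. Suppose $f(v)>0$. Among the vertices reachable from $v$ along maximal edges, let $R$ consist of those where $f$ is largest. By the fixed-point equation and $p>0$, all edges from vertices of $R$ are maximal and lead into $R$. Hence $R$ contains a BSCC, which is bad because $f>0$ on it.

Let the adversary always choose a maximal edge uniformly at random. Almost surely, the play reaches a bad BSCC or a vertex with $f=0$. Until then, $f$ is a bounded submartingale, so a bad BSCC is reached with probability at least $f(v^0)$. Inside it every edge is maximal. All its vertices are then almost surely visited infinitely often, and $\Phi$ is violated.

*Third, $1-\mathit{val}^p(\Phi)\le\mathit{Th}^p(\Phi)$.* Let the player simulate a tender that guarantees $\Phi$ from budget $B$, with the coin deciding whether the tender wins. By Def. 1, the budget is a nonnegative supermartingale. By Ville's inequality, the play is legal with probability at least $1-B$.

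Finally, $1-f$ is the value of a simple stochastic game, which gives membership in NP $\cap$ coNP [7]. On a binary graph, the right side of (2) is $2p\cdot\mathrm{mean}+(1-2p)\cdot\max$ if $p\le\frac12$, and $2(1-p)\cdot\mathrm{mean}+(2p-1)\cdot\min$ otherwise. Then $1-f$ is a reachability value of a Markov decision process, which linear programming computes. ∎

**Example 1.** Let $\mathcal K_n$, for $n\ge2$, be the complete graph with self-loops on $\{1,\dots,n\}$. A move to $i$ assigns the current time slot to client $i$. If the client needs at least $m$ out of $N$ specified slots, then its threshold is $\Pr[\mathrm{Bin}(N,p)<m]$.

A client that needs one out of $\lceil5/p\rceil$ slots has threshold at most $e^{-5}$. By Chernoff's bound, a client that needs $pN-4\sqrt{pN}$ out of $N$ slots has threshold at most $e^{-8}$. Both numbers are below $1/100$. For large $N$, the second client needs almost its entire share, so we cannot afford to lose a constant factor in the shares. △

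## 5 Composition of Two Tenders

Fix $t\ge0$ and shares $p_1,p_2>0$ with $P=p_1+p_2\le1$. Define
$$k_i=1+tp_i,\qquad k=1+tP,\qquad F(B_1,B_2)=\big(B_1^{1/k_1}+B_2^{1/k_2}\big)^{k}.$$
Intuitively, $B_i^{1/k_i}$ is the budget of the $i$-th tender converted into a common currency. The tender that offers more in this currency represents the pair in the current round.

**Definition 5 (Composition of tenders).** Let $\tau_i$ have share $p_i$ and initial budget $B_i$. The *composition* $\tau_1\bowtie_t\tau_2$ has share $P$ and initial budget $F(B_1,B_2)$, and it simulates both tenders. In each round it obtains their bids $(w_i,\ell_i)$ and computes
$$u_i=\ell_i^{1/k_i},\qquad x_i=u_i-w_i^{1/k_i},\qquad U=u_1+u_2,\qquad x=\max(x_1,x_2).$$
Its *favorite* is the first tender with $x_i=x$. It proposes the favorite's move and bids
$$(w,\ell)=\big((U-x)^k,\ U^k\big).$$
If it wins, then the favorite wins and the other tender loses. If it loses, then both lose.

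After either outcome, the budget of the composition is $F$ applied to the two new budgets.

**Example 2.** For $t=0$, we have $F=B_1+B_2$. For $p_1=p_2$ and $t=2/P$, we have $F=(\sqrt{B_1}+\sqrt{B_2})^3$. In the second case, two tenders with budget $0.01$ form a tender with budget $0.008$. Two such compositions form a tender with a still smaller budget, and so on. △

We must show that the composition can afford its bids. The proof uses Hölder's inequality with the following test variables. For $t>0$, $p\in(0,1)$, and $\theta\in[0,1]$, let
$$Y_{p,\theta}=\begin{cases}\theta&\text{if }\xi_p=1,\\[2pt] \dfrac{1-\theta p}{1-p}&\text{if }\xi_p=0,\end{cases}\qquad\qquad H(p,\theta)=\|Y_{p,\theta}\|_{1+1/(tp)}.$$
Note that $\mathbb E Y_{p,\theta}=1$ and $\mathbb E[\xi_pY_{p,\theta}]=\theta p$. The exponent $1+1/(tp)$ is conjugate to $1+tp$.

**Lemma 1 (Monotonicity of the dual norm).** For fixed $t$ and $\theta$, the function $H(p,\theta)$ is nondecreasing in $p$.

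*Proof.* Write $r=1+1/(tp)$, $y=(1-\theta p)/(1-p)$, and
$$h(p,\theta)=p\big(1-(\theta/y)^{1/(tp)}\big)\in[0,p].$$
Then
$$H^r=p\theta^r+(1-p)y^r=y^{r-1}(1-\theta h),\qquad \frac{\partial H^r}{\partial\theta}=rp\,(\theta^{r-1}-y^{r-1})=-r\,y^{r-1}h.$$
Since $H(p,1)=1$, we obtain
$$\ln H(p,\theta)=\int_\theta^1\frac{h(p,s)}{1-s\,h(p,s)}\,ds.$$
The integrand increases with $h$. So it suffices to show that $h(p,s)$ is nondecreasing in $p$ for $0<s<1$.

We have $h(p,s)=p(1-e^{-c/p})$, where $c=\frac1t\ln\frac{1-sp}{s(1-p)}>0$. The number $c$ increases with $p$. The expression $p(1-e^{-c/p})$ increases with $c$. For fixed $c$ it also increases with $p$, because $(1-e^{-z})/z$ decreases for $z>0$. ∎

**Lemma 2 (The composition can afford its bids).** If $(w_i,\ell_i)$ is a bid for share $p_i$ and budget $B_i$, for $i=1,2$, then $(w,\ell)$ is a bid for share $P$ and budget $F(B_1,B_2)$.

*Proof.* Since $0\le x\le U$, we have $0\le w\le\ell$. Define the nonnegative random variables $X_i=u_i-x_i\xi_{p_i}$ and $Z=U-x\xi_P$. Then
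$$\|X_i\|_{k_i}^{k_i}=p_iw_i+(1-p_i)\ell_i\le B_i,\qquad \|Z\|_k^k=Pw+(1-P)\ell.$$
It therefore suffices to prove
$$\|Z\|_k\le\|X_1\|_{k_1}+\|X_2\|_{k_2}. \tag{3}$$

If $t=0$, $P=1$, or $U=0$, then $\|Z\|_k=U-Px$. In these cases, (3) follows from $\|X_i\|_{k_i}\ge\mathbb EX_i\ge u_i-p_ix$.

Otherwise, consider $Z^{k-1}/\mathbb EZ^{k-1}$. It has mean 1 and takes its smaller value when $\xi_P=1$. Hence it equals $Y_{P,\theta}$ for some $\theta\in[0,1]$. It attains equality in Hölder's inequality for $Z$, so
$$\|Z\|_k\,H(P,\theta)=\mathbb E[ZY_{P,\theta}]=U-\theta Px.$$
For each $i$, Lem. 1 and Hölder's inequality give
$$\|X_i\|_{k_i}H(P,\theta)\ \ge\ \|X_i\|_{k_i}H(p_i,\theta)\ \ge\ \mathbb E[X_iY_{p_i,\theta}]\ =\ u_i-\theta p_ix_i\ \ge\ u_i-\theta p_ix.$$
The right sides sum to $U-\theta Px$. Dividing by $H(P,\theta)$ proves (3). ∎

**Theorem 2 (Tenders are closed under composition).** Let $p_1+p_2\le1$ and $t\ge0$. If $\tau_i$ has share $p_i$ and guarantees $\Phi_i$, for $i=1,2$, then $\tau_1\bowtie_t\tau_2$ is a tender that guarantees $\Phi_1\cap\Phi_2$. Consequently, (1) holds for all objectives.

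*Proof.* By Lem. 2, the composition is a tender. Each of its plays induces plays of $\tau_1$ and $\tau_2$ with the same path. Since $F(B_1,B_2)<1$ implies $B_1,B_2<1$, a legal play induces legal plays. Its path is therefore in $\Phi_1\cap\Phi_2$. To obtain (1), let the initial budgets tend to the thresholds. ∎

A tender that wins every round never increases its budget, since $w\le pw+(1-p)\ell\le B$. So a composition with budget below 1 can be executed by letting it always win. For $t=0$ and $p_1=p_2=1/2$, this recovers the condition of [1] that the two thresholds sum to less than 1.

## 6 Strong Decentralized Synthesis for Many Objectives

### 6.1 Arbitrary shares

We compose along a binary tree, using $t=2/P$ at a node with total share $P$. Then $k=3$, and the two children have exponents $2-s$ and $2+s$, where $s=|p_1-p_2|/P$. The child with the larger share has the larger exponent. Balanced nodes do not increase the bound on the budget. We allow an unbalanced node only when its larger child is a single tender.

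**Lemma 3 (The budget of a composition tree).** Consider $n$ tenders whose shares sum to at most 1 and whose initial budgets are at most $\delta\le1/100$. They can be composed into one tender with initial budget at most $4\delta/3$. The tree and its parameters depend only on the shares.

*Proof.* Let $\varphi=4\delta/3$. We first show that
$$\varphi^{1/(2-s)}+\varphi^{1/(2+s)}\le\varphi^{1/3}\qquad\text{for }0\le s\le\tfrac13, \tag{4}$$
$$\varphi^{1/(2-s)}+\delta^{1/(2+s)}\le\varphi^{1/3}\qquad\text{for }\tfrac13\le s\le1. \tag{5}$$
Multiplying $\delta$ by $\lambda\le1$ multiplies the right sides by $\lambda^{1/3}$ and the left sides by at most $\lambda^{1/3}$. So we may take $\delta=1/100$ and $\varphi=1/75$. Then
$$\varphi^{1/3}>0.237,\quad \varphi^{1/2}<0.116,\quad \varphi^{3/5}<0.076,\quad \varphi<0.014,\quad \delta^{3/7}<0.14.$$

For $L>0$, the function $z\mapsto e^{-L/z}$ is convex on $(0,L/2]$, and its derivative on $(0,\infty)$ is at most $4e^{-2}/L$. Hence $\varphi^{1/z}$ is convex on $[1,2]$. The derivatives of $\varphi^{1/z}$ and $\delta^{1/z}$ are less than $0.126$ and $0.118$, respectively.

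The left side of (4) is therefore at most $(0.116-0.12s)+(0.116+0.126s)\le0.234$. The left side of (5) is at most $\varphi^{1/(2-s)}+0.14+0.118(s-\frac13)$. This bound is convex in $s$. It is less than $0.216$ at $s=\frac13$ and less than $0.233$ at $s=1$. This proves (4) and (5).

We now use induction on $n$. The case $n=1$ is trivial. Let $n\ge2$, and let $P$ be the total share.

If some tender has share more than $2P/3$, compose all the others by induction, and then compose the result with this tender. By (5), the budget is at most $\varphi$.

Otherwise, there is a group of tenders with total share in $[P/3,2P/3]$. Indeed, either one tender has such a share, or all shares are below $P/3$ and we can add tenders until the total first reaches $P/3$. Compose this group and its complement by induction, and then compose the two results. By (4), the budget is at most $\varphi$. ∎

**Theorem 3 (Strong decentralized synthesis).** Let $p_1,\dots,p_n>0$ sum to at most 1. There is a scheduler, depending only on the shares, that is solvent for all initial budgets $B_1,\dots,B_n\le1/100$.

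Consequently, if $\mathit{Th}^{p_i}(\Phi_i)<1/100$ for every $i$, then Prob. 1 has a solution in which $\tau_i$ depends only on $\mathcal G$, $\Phi_i$, and $p_i$.

*Proof.* Take the tree of Lem. 3. In each round, the scheduler computes the bid and the favorite of every node, from the leaves upward, as in Def. 5. It then follows favorites from the root and schedules the leaf that it reaches. This rule uses only the shares and the current bids.

The budget of every inner node is always its function $F$ applied to the budgets of its children. By Lem. 2, every node can afford its bid, whatever the leaves bid. The root wins every round, so its budget never increases and stays at most $1/75$. A node with budget below 1 has children with budgets below 1. Hence all budgets stay below 1.

For the second claim, choose for each $i$ any tender with share $p_i$ and initial budget $1/100$ that guarantees $\Phi_i$. ∎

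The scheduler performs $O(n)$ arithmetic operations and exponentiations per round. For $n\ge2$, rational shares, and $\omega$-regular objectives, Thm. 1 shows that the hypothesis can be checked in NP $\cap$ coNP, and in PTIME for binary graphs. Each objective is checked separately, and the product of the $n$ automata is never built.

The same tree gives an inequality in which a maximum replaces the sum of the union bound.

**Theorem 4 (The threshold of a conjunction).** If $P=\sum_ip_i\le1$ and $\max_i\mathit{Th}^{p_i}(\Phi_i)<1/100$, then
$$\mathit{Th}^P\Big(\bigcap_i\Phi_i\Big)\le\frac43\,\max_i\mathit{Th}^{p_i}(\Phi_i).$$

*Proof.* Take any $\delta\le1/100$ above the maximum, and tenders with budget $\delta$ that guarantee the objectives. Apply Lem. 3 and Thm. 2, and let $\delta$ tend to the maximum. ∎

For $P<1$ and $\omega$-regular objectives, Thm. 1 makes this a statement about losing probabilities in random-turn games, with no reference to auctions.

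**Remark 1.** Solvency concerns bids only. The same scheduler therefore remains solvent if an adversarial or probabilistic environment moves between auctions. Only the design of the individual tenders has to take the environment into account.

### 6.2 Limits of schedulers

Both hypotheses of Thm. 3 are needed, even for a monolithic policy that knows all the objectives. The example in part (a) is taken from Babichenko et al. [8].

**Proposition 2 (Optimality up to the constant).** Let $n\ge2$.

(a) For every $p\in(0,1)$, there are $\omega$-regular objectives with empty intersection and $\mathit{Th}^p(\Phi_i)=(1-p)^{n-1}$ for all $i$. Hence $1/100$ cannot be replaced in Thm. 3 by a constant above $1/e$.

(b) If $p_1,\dots,p_n\in(0,1)$ sum to more than 1, then for every $\delta>0$ there are $\omega$-regular objectives with empty intersection and $\mathit{Th}^{p_i}(\Phi_i)<\delta$ for all $i$.

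*Proof.* We use Ex. 1. For (a), every client needs one of the first $n-1$ slots. For $p=1/n$, the thresholds tend to $1/e$ as $n$ grows.

For (b), choose $q_i\in(0,p_i)$ with $\sum_i q_i>1$. Client $i$ needs at least $q_iN$ of the first $N$ slots. By the law of large numbers, the thresholds tend to 0 as $N$ grows. ∎

Next we show that two standard auctions cannot take the place of ours. In both, the highest bidder moves and pays its bid. Under *Richman-equal* bidding, the payment is split equally among the other players. Under *poorman* bidding, it goes to a bank [3].

**Proposition 3 (Standard auctions tolerate no constant).** Let $n\ge4$ players start with budget 1 each, and let ties be broken arbitrarily. There is a binary graph with an $\omega$-regular objective $\Phi$ that Player 1 cannot ensure against the others, where

(a) $\mathit{Th}^{1/n}(\Phi)\le3/n$, under Richman-equal bidding;

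(b) $\mathit{Th}^{1/n}(\Phi)<\delta$ for any prescribed $\delta>0$, under poorman bidding.

*Proof.* (a) The vertices are the integers from $2-n$ to $M=n(n-1)$, and $v^0=2n$. A vertex $j$ with $0<j<M$ has successors $j-(n-1)$ and $j+1$. The other vertices are sinks. The objective is to reach some $j\le0$.

In the random-turn game, let the player always move down. A sink is reached almost surely, and $j+n$ is a nonnegative supermartingale. So $M$ is reached with probability at most $3n/(M+n)=3/n$.

In the auction, the richest opponent bids $1/2$ and proposes $j+1$, while the other opponents bid 0. Let $X$ be the budget of Player 1. The quantity $X-j/(2n-2)$ is initially negative and never increases. Hence $X<n/2$, so the richest opponent can always afford its bid. Since $X\ge0$, we always have $j>0$.

(b) Use $\mathcal K_2$, and call a move to vertex 1 *good*. Choose $T$ with $(1-1/n)^T<\delta/2$, and put $\eta=2^{-T}$. For a large integer $m$, let $K=\lfloor(1-\eta)m\rfloor$ and $N=(n-1)m+K$. The objective requires a good move among the first $T$ moves, and more than $K$ good moves among the $N$ moves after the first good one. Since $N/n-K$ grows linearly in $m$, the threshold is below $\delta$ for large $m$.

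The opponents never propose a good move. Until the first good move, Player 2 bids $2^{j-1}\eta$ in round $j\le T$, and the other opponents bid 0. Suppose that the first good move occurs in round $j\le T$. Then every opponent still has at least $Y=1-2^{j-1}\eta+\eta$, whereas Player 1 has at most $Y-\eta\le(1-\eta)Y$.

From then on, one opponent at a time bids $Y/m$, until each has paid $m$ times. If all these payments occur within the next $N$ rounds, then at most $K$ of those moves are good. Otherwise, every good move in those rounds costs Player 1 at least $Y/m$, and again there are at most $K$. ∎

## 7 An Exact Bound for Equal Shares

When the shares are equal and their sum is at most about $2/3$, the example of Prop. 2(a) is exactly the worst case. Throughout this range, the tolerated losing probability exceeds $1/2$.

**Theorem 5 (Optimal tolerance).** Let $n\ge2$ and $0<p\le2/(3n+2)$. Any $n$ tenders with share $p$ and initial budgets below $(1-p)^{n-1}$ are compatible. Hence Prob. 1 has a solution whenever $\mathit{Th}^p(\Phi_i)<(1-p)^{n-1}$ for all $i$. This bound cannot be increased.

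The scheduler holds a single auction in a common currency. Put $\sigma=np$ and $\mu=-n\ln(1-p)$, so that $\mu\le\sigma/(1-p)\le2/3$. The currency is given by
$$G(y)=\begin{cases}0&y\le0,\\ y&0\le y\le1,\\ e^{\mu(1-1/y)}&y\ge1.\end{cases}$$
This function is concave on $[0,\infty)$.

In the next lemma, $x$ is the winning price and $y$ is a tender's wealth, where the average wealth is 1. The tender is left with $v$ if it loses and $v-x$ if it wins. The parameter $\gamma$ interpolates between Richman bidding ($\gamma=0$) and poorman bidding ($\gamma=1$), like the tax rate in taxman bidding [5]. Here it increases with the price.

**Lemma 4 (A price-dependent tax).** For every $x\ge0$ there is $\gamma\in[0,1]$ such that, for all $y\ge0$,
$$(1-p)G(v)+pG(v-x)\ge G(y),\qquad\text{where } v=v(y)=y+\frac xn\big(1+\gamma(y-1)\big). \tag{6}$$

*Proof.* Let $x'=(1-p)x$. Take $\gamma=1$ if $x'\ge\sigma$, and $\gamma=(1-\sigma)/(1-x')$ otherwise. In the second case,
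$$x(1-\gamma)=\frac{x'(\sigma-x')}{(1-p)(1-x')}\le\frac{x'(\frac23-x')}{1-x'}\le\frac{1-x'}3\le(1-\mu)(1-x'), \tag{7}$$
where the middle inequality is $(2x'-1)^2\ge0$. Write $z=v-x$.

*Suppose that $y\ge1$.* Then $v\ge y$ and $G(y)/G(v)=(1-p)^a$, where
$$a=\frac xv\Big(\gamma+\frac{1-\gamma}y\Big)=\frac{x-x(1-\gamma)(1-1/y)}v.$$
If $a\ge1$, then (6) is immediate. Otherwise $(1-p)^a\le1-pa$, so it suffices to show $1-G(z)/G(v)\le a$. For $\gamma=1$, we have $a=x/v<1$, so $z>0$ and the claim follows from concavity. For $\gamma<1$, we have $z\ge1-(1-\frac1n)x\ge1-x'>0$, and there are two cases.

- If $z\le1$, then $1/G(v)\ge1-\mu(v-1)/v$ gives
$$1-\frac{G(z)}{G(v)}\le\frac{x-(1-\mu)z(v-1)}v.$$
This is at most $a$ by (7), since $z\ge1-x'$ and $v-1\ge1-1/y$.

- If $z\ge1$, then $1-G(z)/G(v)\le\mu x/(vz)$. This is at most $a$, because $y\le z(1+x)$ and (7) give
$$z\Big(\gamma+\frac{1-\gamma}y\Big)\ge\gamma+\frac{1-\gamma}{1+x}\ge1-x(1-\gamma)\ge\mu.$$

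*Suppose that $y\le1$.* Both $v\ge0$ and $z$ are increasing affine functions of $y$. Let $y^*$ be the point where $z=0$. On $[0,1]$, the left side of (6) minus the right side is concave on each side of $y^*$. It is nonnegative at 0, and by the previous case also at 1. It remains to check $(1-p)G(x)\ge y^*$ when $0<y^*<1$.

- If $\gamma<1$, then $x<1$ and $y^*=x'$, so equality holds.
- If $\gamma=1$ and $x\le1$, then $y^*=x/(1+x/n)$, and the claim is equivalent to $x'\ge\sigma$.
- If $\gamma=1$ and $x>1$, then $1/y^*=1/x+1/n<3/2$, so $y^*>\mu$. Hence $(1-p)G(x)=e^{\mu(y^*-1)/y^*}\ge e^{y^*-1}\ge y^*$. ∎

*Proof of Thm. 5.* Let $c=(1-p)^{n-1}$. The map $y\mapsto cG(y)+\max(y-n,0)$ is an increasing bijection of $[0,\infty)$ that sends $1$ to $c$ and $n$ to $1$. Let $g$ be its inverse. The scheduler picks a tender that maximizes $g(\ell_i)-g(w_i)$.

Write $y_i=g(B_i)$ for the current budgets $B_i$. We show that $\sum_iy_i<n$ is invariant. It holds initially, and it implies that all budgets are below 1.

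Let $x=\max_i(g(\ell_i)-g(w_i))$, and take $\gamma$ from Lem. 4. We claim that $g(\ell_i)\le v(y_i)$ for all $i$. Otherwise, $\ell_i>cG(v(y_i))$ and $w_i\ge cG(v(y_i)-x)$. Then (6) gives $pw_i+(1-p)\ell_i>cG(y_i)=B_i$, contradicting Def. 1. After the round, the sum is therefore
$$\sum_ig(\ell_i)-x\ \le\ \sum_iv(y_i)-x\ =\ \sum_iy_i+\frac{\gamma x}n\Big(\sum_iy_i-n\Big)\ <\ n.$$
Optimality is Prop. 2(a). ∎

## 8 Related Work

*Auction-based scheduling*, tenders, and strong decentralized synthesis come from [1]. Asadi et al. [9] extend the two-tender framework to graphs in which some vertices are controlled by a player. Avni and Murra [2] handle more tenders through discrete-bidding games between coalitions. Brice et al. [3] compute winning regions of budget vectors for continuous bidding with bounded-horizon reach-avoid objectives. These two works analyze given auctions exactly. We design the auction, and obtain a sufficient condition that each objective can check by itself.

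In *decoupled planning* [4], a random scheduler combines any number of policies and achieves almost-sure satisfaction. That approach relies on all policies following an agreed convention, and on synchronization for safety objectives. Our guarantees are sure and assume nothing about the other tenders, but they require small thresholds.

The link between *bidding games* and random-turn games is due to Lazarus et al. [5]. Viewing a budget as a supermartingale is standard in game-theoretic probability [10], and derandomizing a union bound by a potential goes back to Erdős and Selfridge [11]. The case $t=0$ of Thm. 2 is an instance of this method. We are not aware of an earlier form of (1) for $t>0$, or of Thm. 4.

In *fair division*, Babichenko et al. [8] introduced quantile shares, which compare an agent's bundle with a random one. They derived a feasible constant quantile from the rainbow Erdős matching conjecture. Jain, Mizgerd, and Ravichandran [12] obtained an unconditional result when the random bundle is thinned by a constant factor. Our theorems specialize to that setting on the graph $\mathcal K_n$. An allocation theorem does not by itself provide a scheduler, however. An allocator knows all goods and preferences in advance. A scheduler commits round by round, while adversarial moves change what each tender will need.

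The expression $(1-p)^{n-1}$ corresponds to one of the extremal families in the Erdős matching conjecture; see [13]. A recent paper on that conjecture [14] controls three families by an additive potential, one coordinate at a time. It is the closest technique we know to the proof of Thm. 5.

## 9 Conclusion and Future Work

Auction-based scheduling extends to any finite number of objectives with an interface of two numbers per tender: a share and a budget. Shares are added, whereas budgets only need to start below a universal constant. The reason is that tenders are closed under a composition whose cost can be smaller than the union bound.

Several questions remain. First, the best constant in Thm. 3 lies between $1/100$ and $1/e$, and we do not know whether Thm. 5 extends to $p=1/n$. Second, our tree depends on all the shares, and it would be useful to admit tenders whose shares are announced at runtime. Third, the examples of Prop. 2 have out-degree $n$, so a scheduler that inspects the proposed actions may do better on graphs of small degree. Finally, we have treated only strong synthesis. The assume-admissible and assume-guarantee problems of [1] could be revisited with the new composition.
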